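# A Parallel Parametric Approach for Convex Quadratic Optimization with Indicators Over Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic optimization with $n$ indicator variables when the support graph of the Hessian is a tree. Bhathena, Fattahi, Gómez and Küçükyavuz solve this problem in $O(n^2)$ time by a dynamic program with up to $n$ dependent stages. We show that it can be solved exactly and deterministically in polylogarithmic parallel time, using $o(n^2)$ operations in total. More generally, for fixed $\varepsilon>0$ and any $1\le d\le n^{1-\varepsilon}$, our algorithm has depth $\tilde O(d)$ and work $\tilde O(n^2/d)$. It needs no assumption on degrees, conditioning or margins. For rational data, the problem is therefore in NC and is solvable in polylogarithmic space. The main tool is a linear order on the breakpoints along a path: once one end of the path is fixed, a single order describes the optimal solutions for all values of the other end.

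## 1 Introduction

Let $Q\in\mathbb R^{n\times n}$ be symmetric and positive definite, and let $c,\lambda\in\mathbb R^n$. We consider the problem

$$
\min_{x\in\mathbb R^n,\ z\in\{0,1\}^n}\ \tfrac12x^\top Qx+c^\top x+\lambda^\top z
\quad\text{s.t.}\quad x_i(1-z_i)=0,\quad i=1,\dots,n. \tag{1}
$$

The support graph of $Q$, which joins $i\ne j$ whenever $Q_{ij}\neq0$, is assumed to be a tree. The main theorem of Bhathena et al. [4] solves (1) in $O(n^2)$ time and memory. Their algorithm treats a node only after all nodes below it, so its parallel time is at least the height of the tree.

We remove this dependence and reduce the number of operations at the same time. The *work* of an algorithm is its total number of operations, and its *depth* is its number of parallel steps. In the table, $k$ and $\varepsilon$ are arbitrary positive constants, with $\varepsilon<1$.

| Algorithm | Work | Depth |
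|---|---|---|
| Bhathena et al. [4] | $O(n^2)$ | $\Omega(n)$ in the worst case |
| Theorem 2, $d$ polylogarithmic | $O(n^2/\log^k n)$ | $\log^{O(1)}n$ |
| Theorem 2, $d=\sqrt n$ | $\tilde O(n^{3/2})$ | $\tilde O(\sqrt n)$ |
| Theorem 2, $d=n^{1-\varepsilon}$ | $\tilde O(n^{1+\varepsilon})$ | $\tilde O(n^{1-\varepsilon})$ |

### 1.1 Gaussian hidden Markov models

The application in [4] is the estimation of a sparse Gaussian process from observations that contain outliers. The hidden states form a path, and the outlier variables are leaves attached to it. The height of this tree grows linearly with the time horizon, so treating different subtrees simultaneously gains little.

Without indicators, smoothing can be parallelized in time by a prefix computation on quadratic functions [19]. With indicators, a time interval is described by a minimum of many bivariate quadratics, and that argument no longer applies. Our result gives polylogarithmic depth for the exact mixed-integer estimator.

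### 1.2 Related work

Das and Kempe [7] gave a polynomial algorithm for a cardinality-constrained version of (1) on trees. For paths, Liu et al. [17] reduced (1) to a shortest path problem and solved it in $O(n^2)$ time. Repeated min-plus squaring solves that problem in polylogarithmic depth, but with cubic work, and the reduction does not extend efficiently to trees [4, Section 2].

After a change of signs, a tree-structured $Q$ is a Stieltjes matrix, so (1) also reduces to submodular minimization [12]. Section 4.3 shows that this property alone cannot give polylogarithmic depth unless P = NC.

Since [4], the same authors have treated graphs of bounded treewidth, with linear running time under margin and volume-growth assumptions [5]. Del Pia and Khajavirad [8] gave a strongly polynomial $O(n^2)$ algorithm for box-constrained quadratic programs on forests. Both are sequential leaf-to-root methods. Parallel algorithms for one-dimensional dynamic programs, such as [9, 10], work with a given finite set of states, whereas the states here are continuous. We know of no earlier polylogarithmic-depth algorithm for (1) on general trees.

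We use several existing ideas:

- The value functions, and the fact that they have linearly many pieces, come from [4].
- Monotonicity of minimizers is due to Topkis [21].
- The order in Section 3.3 is inspired by the non-crossing of minimizers in Aubry–Mather theory [1] and by Klein's multiple-source shortest paths [16].
- We also use heavy paths [20], recovery of a solution by bisection [13], contraction of decided variables as in [14], and Megiddo's parametric search [18].

The new ingredients are the order of Lemma 4, its use to compute value functions in parallel, and the charging argument of Section 3.5.

### 1.3 Preliminaries and notation

We use a concurrent-read exclusive-write PRAM whose registers hold real numbers. The matrix $Q$ is given by its nonzero entries, and $\tilde O$ hides powers of $\log n$. A subroutine *costs* $k$ if it takes $\tilde O(k)$ work and $\tilde O(1)$ depth.

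Sorting, prefix products, list ranking and Euler tours on $k$ items cost $k$ [15]. The lower envelope of $k$ univariate quadratics has at most $2k-1$ pieces, and computing it by pairwise merging costs $k$. Here a quadratic is a polynomial of degree at most two, and adjacent pieces are distinct. For now we allow real roots of polynomials of bounded degree as unit-cost operations. Section 4.1 removes them.

If $\lambda_i<0$, we fix $z_i=1$ and replace $\lambda_i$ by zero. Changing the signs of variables along the tree makes every off-diagonal entry of $Q$ nonpositive. We write $\mathbb 1_x$ for the function that is $0$ at $x=0$ and $1$ elsewhere.

**Definition 1.** A *chain* on nodes $1,\dots,m$ consists of weights $w_0,\dots,w_m\ge0$ and node costs
$$h_i(x)=\min_{p\in P_i}p(x)+\lambda_i\mathbb 1_x ,$$
where $\lambda_i\ge 0$ and $P_i$ is a nonempty finite set of quadratics. We require $\sum_i p_i(x_i)-\sum_{i=1}^{m-1}w_ix_ix_{i+1}$ to be strongly convex for every choice of $p_i\in P_i$. For boundary values $x_0=\beta$ and $x_{m+1}=\alpha$, put
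$$
H(x;\beta,\alpha)=\sum_{i=1}^m h_i(x_i)-\sum_{i=0}^m w_ix_ix_{i+1},\qquad V(\beta,\alpha)=\min_x H(x;\beta,\alpha).
$$
For a given $\beta$, the function $V(\beta,\cdot)$ is the *message* of the chain.

Consecutive nodes of a chain form a chain, and so does its reversal. We store $\min P_i$ by its pieces and breakpoints.

**Definition 2.** The *marks* at node $i$ are the following distinct half-lines: $(t,\infty)$ for every breakpoint $t$ of $\min P_i$, the half-line $(0,\infty)$, and, if $\lambda_i>0$, also $[0,\infty)$. The endpoint of a mark $e$ is $t_e$. A mark at node $i$ is *active* in $x$ if it contains $x_i$. The *pattern* of $x$ is its set of active marks. The *size* $N$ of the chain is its total number of marks.

Thus $m\le N\le 2\sum_i|P_i|$. The marks at node $i$ cut $\mathbb R$ into *cells*, which we number by how many of these marks contain them. On each cell, some $p\in P_i$ attains $\min P_i$.

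The *model* of a cell is the quadratic $p+\lambda_i$, with one exception. When $\lambda_i>0$, the cell $\{0\}$ has the *pinned* model, which equals $p(0)$ at zero and $+\infty$ elsewhere. Every model is at least $h_i$ everywhere and equals $h_i$ on its cell.

A set $S$ of marks selects at each node the cell whose number is the number of marks of $S$ at that node. Let $H_S$ be $H$ with the node costs replaced by the selected models. Then
$$H_S\ge H,\quad\text{with equality at every } x \text{ whose pattern is } S. \tag{2}$$
The function $H_S$ has a unique minimizer, which is affine in $(\beta,\alpha)$. Its minimum $V_S(\beta,\alpha)$ is a quadratic, and $V=\min_S V_S$.

The following lemma is proved in Appendix A.

**Lemma 1.** *Every chain has these properties.*

1. *$H(\cdot\,;\beta,\alpha)$ has a componentwise least minimizer $x(\beta,\alpha)$, which is nondecreasing in $\beta$ and $\alpha$.*
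2. *The restriction of $x=x(\beta,\alpha)$ to nodes $a,\dots,b$ is the least minimizer of that subchain with boundary values $x_{a-1},x_{b+1}$.*
3. *For fixed $\beta$, every mark $e$ has a threshold $\theta(e)\in[-\infty,\infty]$ such that $e$ is active in $x(\beta,\alpha)$ if and only if $\alpha>\theta(e)$.*

We call the list of thresholds the *row* of the chain for $\beta$. By part 3 and (2), a message has at most $N$ breakpoints. Each of its pieces is some $V_S(\beta,\cdot)$, so each piece bounds the message from above on all of $\mathbb R$.

## 2 Dynamic programming over trees

Root the tree. Let $T_v$ be the subtree at $v$, and call the neighbors of $v$ in $T_v$ its *predecessors*. Let $w_v\ge0$ be the negative of the entry of $Q$ on the edge from $v$ toward the root, with $w_v=0$ at the root. The recursion of [4] can be written as
$$
g_u(\alpha)=\min_{\xi}\Big\{\tfrac12Q_{uu}\xi^2+c_u\xi+\lambda_u\mathbb 1_\xi+\sum_{v\text{ predecessor of }u}g_v(\xi)-w_u\xi\alpha\Big\}. \tag{3}
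$$
At the root, $g_u$ is the constant optimal value of (1).

We will compute only some of these functions. At each non-leaf node, call one predecessor with a largest subtree *heavy* and the others *light*. The edges to heavy predecessors partition the nodes into *heavy paths*. The *level* of such a path is the number of light edges between it and the root, and is at most $\log_2n$.

**Lemma 2.** *Let $u_1,\dots,u_m$ be a heavy path, listed from its leaf. Put $w_0=0$, $w_i=w_{u_i}$ and*
$$
h_i(\xi)=\tfrac12Q_{u_iu_i}\xi^2+c_{u_i}\xi+\lambda_{u_i}\mathbb 1_\xi+\sum_{v\text{ light predecessor of }u_i}g_v(\xi).
$$
*These data form a chain of size at most $2|T_{u_m}|$, whose message is $g_{u_m}$. Each piece of $g_{u_m}$ is the optimal value on $T_{u_m}$ for a fixed choice of indicators.*

*Proof.* We use induction from the deepest level. Each $g_v$ is the minimum of its pieces, so the same holds for their sum. Hence $h_i$ has the required form.

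A choice of one piece at each node fixes the indicators in the light subtrees. The resulting quadratic on the path is a partial minimization of a quadratic whose Hessian is a principal submatrix of $Q$. It is therefore strongly convex.

The message equals $g_{u_m}$ by (3), and each $V_S$ corresponds to fixed indicators. Finally, a light predecessor $v$ contributes at most $2|T_v|$ breakpoints, so the size is at most $2m+\sum_v2|T_v|=2|T_{u_m}|$. ∎

Messages also suffice to recover solutions.

**Lemma 3.** *Given $\beta$ and $\alpha$, the vector $x(\beta,\alpha)$ can be found in $O(\log(m+1))$ rounds. Each round computes messages of disjoint, possibly reversed, subchains and has additional cost $N$.*

*Proof.* Let $j$ be the middle node, and let $V_L$ and $V_R$ be the value functions of the subchains on its two sides. Then $x_j$ is the least minimizer of
$$\Psi(\gamma)=V_L(\beta,\gamma)+h_j(\gamma)+V_R(\gamma,\alpha). \tag{4}$$
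We find it by merging the breakpoints of the three terms, minimizing on each interval, and checking $\gamma=0$. By Lemma 1(2), we can then recurse on both sides. ∎

The remaining difficulty is to compute the message of a long chain. Applying (3) takes $m$ consecutive steps. Splitting the chain in half appears to require the bivariate function $V$ of one half. Section 3 replaces that function by a table of numbers.

## 3 Parallel parametric algorithm

The algorithm rests on two propositions. The first achieves polylogarithmic depth with quadratic work.

**Proposition 1.** *The message of a chain of size $N$ can be computed in $\tilde O(N^2)$ work and $\tilde O(1)$ depth.*

The second reduces a large chain to small ones. Its point is that their total size is only $\tilde O(N)$, although each intermediate message may have $N+1$ pieces.

**Proposition 2.** *Let $1\le M\le N$ be an integer. The message of a chain of size $N$ can be computed in $\tilde O(N/M)$ rounds, each of which computes in parallel the messages of some chains of size $O(M)$. The total size of these chains, over all rounds, is $\tilde O(N)$. The remaining computation takes $\tilde O(N^2/M)$ work and $\tilde O(N/M)$ depth.*

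We prove them in Sections 3.4 and 3.5, after deriving the main results.

### 3.1 Path graphs

**Theorem 1.** *Fix $0<\varepsilon<1$ and let $1\le d\le n^{1-\varepsilon}$. The messages of any collection of chains of total size $O(n)$ can be computed in $\tilde O(n^2/d)$ work and $\tilde O(d)$ depth.*

*Proof.* Put $L=\lceil1/\varepsilon\rceil$ and $M_r=\lceil n/d^{r/L}\rceil$ for $r=0,\dots,L$. At recursion level $r=1,\dots,L$, every chain has size $O(M_{r-1})$. We apply Proposition 2 with $M=M_r$, passing chains of size at most $M_r$ unchanged to the next level. After level $L$ we apply Proposition 1.

Since $L$ is constant, the total size at each level is $\tilde O(n)$. Each level performs $\tilde O(nd^{1/L})$ work of its own and multiplies the depth by $\tilde O(d^{1/L})$. The final calls have size $O(n/d)$, so together they take $\tilde O(n^2/d)$ work.

The depth is thus $\tilde O(d)$. The work is $\tilde O(n^2/d)$, because $d^{1+1/L}\le n^{(1-\varepsilon)(1+\varepsilon)}\le n$. ∎

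### 3.2 Tree graphs

**Theorem 2.** *Fix $0<\varepsilon<1$. Suppose that $Q$ is positive definite and its support graph is a tree. For every $1\le d\le n^{1-\varepsilon}$, a deterministic algorithm finds an optimal solution of (1) in*
$$\tilde O(n^2/d)\ \text{ work and memory,}\qquad \tilde O(d)\ \text{ depth}.$$
*It uses only arithmetic operations and comparisons. The hidden factors depend on $\varepsilon$ but not on $d$.*

*Proof.* The sign changes and the heavy paths are obtained at cost $n$ by Euler tours and list ranking. Paths of the same level have disjoint subtrees, so their chains have total size at most $2n$ by Lemma 2. We compute their messages by Theorem 1, one level at a time, starting from the deepest.

We then visit the levels in the opposite order. For each path, the value $\alpha$ of the node to which it is attached is already known. For the root path we take $\alpha=0$. Lemma 3 gives a minimizer of the chain, which extends to an optimal solution by (3). Finally, set $z_i=\mathbb 1_{x_i}$ for every indicator that was not fixed in advance.

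Altogether there are $O(\log^2n)$ applications of Theorem 1, and $\tilde O(n)$ further work. Memory is bounded by work. The claim about the operations is verified in Section 4.1. ∎

Taking $\varepsilon=1/2$ and $d$ a sufficiently large power of $\log n$ gives the following.

**Corollary 1.** *For every fixed $k$, Problem (1) over a tree can be solved in $O(n^2/\log^kn)$ work and polylogarithmic depth.*

### 3.3 Properties of least minimizers

Let $e$ be a mark at node $i<m$. Consider the subchain $i+1,\dots,m$ with left boundary value $t_e$, and write its row as $\theta(e,\cdot)$. The collection of these rows is the *table* of the chain. It has at most $N^2$ entries, and it contains the table of every subchain that ends at node $m$.

For $\alpha\in\mathbb R$, define a relation $\prec_\alpha$ on distinct marks as follows.

- At a single node, larger half-lines come first.
- If $e$ is at node $i$ and $e'$ is at node $j>i$, then $e'\prec_\alpha e$ if $\alpha>\theta(e,e')$, and $e\prec_\alpha e'$ otherwise.

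**Lemma 4.** *The relation $\prec_\alpha$ is a linear order. For every $\beta$, the pattern of $x(\beta,\alpha)$ is an initial segment of this order.*

*Proof.* Let $x=x(\beta,\alpha)$. We first show that every active mark precedes every inactive mark. This is clear at a single node. Let $e$ be at node $i$ and $e'$ at node $j>i$. Let $y$ be the least minimizer on $i+1,\dots,m$ with boundary values $(t_e,\alpha)$. By definition, $e'\prec_\alpha e$ exactly when $e'$ is active in $y$.

- Suppose $e$ is active in $x$ and $e'$ is not. Then $x_i\ge t_e$, so $x_j\ge y_j$ by Lemma 1(1)–(2). Hence $e'$ is inactive in $y$, and $e\prec_\alpha e'$.
- Suppose $e'$ is active in $x$ and $e$ is not. Then $x_i\le t_e$, so $x_j\le y_j$. Hence $e'$ is active in $y$, and $e'\prec_\alpha e$.

We prove linearity by induction on $m$. The relation is a linear order on the marks at node $1$, and by induction also on the marks at nodes $2,\dots,m$. For a mark $e$ at node $1$, the marks at later nodes that precede $e$ form the pattern of a least minimizer on $2,\dots,m$. They are therefore an initial segment of the second order. By Lemma 1(1), these segments grow with $t_e$. Thus $\prec_\alpha$ is a merge of the two linear orders. ∎

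Once $\alpha$ is fixed, only $N+1$ patterns remain to be considered, and sorting identifies them. We next show how to evaluate all of them, and how to discard marks whose status is known.

Fix a model at each node of a run of consecutive nodes. The *summary* of the run consists of its minimum cost, including its two boundary edges, and the sum of the coordinates of its minimizer. These are a quadratic and an affine function of the two boundary values. The summary of an empty run is its single edge term, with coordinate sum zero.

Two summaries and a model at the node between them combine in $O(1)$ operations. The cross term of a summary has a nonpositive coefficient. Indeed, eliminating a node with curvature $A>0$ and incident weights $w,w'$ produces the weight $ww'/A$, and eliminating a pinned node produces the weight zero.

Let $S^-\subseteq S^+$ be patterns, and call the marks in $U=S^+\setminus S^-$ *undecided*. A cell is *allowed* if it is selected by some set between $S^-$ and $S^+$. The *reduction* for $(S^-,S^+)$ is formed as follows.

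- Retain the nodes that have an undecided mark, the two end nodes, and possibly one further designated node.
- At each retained node $i$, keep $\lambda_i$ and only those members of $P_i$ that belong to allowed cells.
- Replace each run between retained nodes by its summary. Every node of such a run has exactly one allowed cell.

Absorbing the summaries into the node costs and weights turns the reduction into a chain of size $O(|U|+1)$. Its objective is at least the minimum of $H$ over the eliminated coordinates. At the restriction of any $x$ with pattern between $S^-$ and $S^+$, its objective is at most $H(x)$. Consequently:

> **(R)** If the pattern of $x(\beta,\alpha)$ lies between $S^-$ and $S^+$, then the reduction has optimal value $V(\beta,\alpha)$, and its least minimizer is the restriction of $x(\beta,\alpha)$.

From this reduction, the reduction for any narrower pair is obtained at cost $|U|+1$ by combining summaries.

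**Lemma 5.** *Suppose we are given a reduction and a linear order on $U$. At cost $|U|+1$ we can compute the summaries for all the sets $S^-\cup U'$, where $U'$ is an initial segment of $U$. At the same cost we can compute, for any one of these sets, the coordinates of its minimizer at the retained nodes. Both statements also hold for the part of the chain on either side of a retained node.*

*Proof.* Split the retained nodes recursively at the middle one. For a part containing $u$ undecided marks, store $u+1$ summaries, one for each initial segment of the induced order. Each is the combination of one stored summary from either side and one model at the middle node. Prefix counts in the induced order tell us which ones to use. Each of the logarithmically many levels costs $|U|+1$.

For a single set, prefix and suffix products give the summaries on both sides of every retained node. Each coordinate then comes from a univariate minimization. ∎

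### 3.4 Threshold algorithm

The next lemma extends a row across any number of nodes whose table is known.

**Lemma 6.** *Let $1\le j\le m$. Given the row of nodes $1,\dots,j-1$ for $\beta$ and the table of nodes $j+1,\dots,m$, the row of the whole chain for $\beta$ can be computed at cost $N$.*

*Proof.* We first evaluate the pattern at one value of $\alpha$, and then search for the thresholds.

*Evaluation.* Suppose that the pattern of $x=x(\beta,\alpha)$ lies between $S^-$ and $S^+$, and that we have the corresponding reduction with node $j$ retained.

**Algorithm 1: Evaluate($\alpha$)**

1. Sort the undecided marks to the left of $j$ by their given thresholds. Sort those to the right of $j$ by $\prec_\alpha$.
2. On each side, compute the summaries of all initial segments by Lemma 5. With $\beta$ and $\alpha$ substituted, their values are quadratics in $\gamma=x_j$.
3. Let $\Phi(\gamma)$ be the sum of the two lower envelopes and the node cost at $j$, restricted to the members of $P_j$ that were kept. Find the least minimizer $\gamma^*$ of $\Phi$.
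4. On each side, among the initial segments that attain the envelope at $\gamma^*$, choose one with the smallest coordinate sum.
5. Compute the resulting coordinates at the retained nodes, and return the undecided marks that are active.

This costs $|U|+1$. To see that it is correct, note that $\Phi\ge\Psi$, where $\Psi$ is defined in (4). By Lemma 1(2), the two sides of $x$ are least minimizers of their subchains. Their patterns are therefore among the candidates of Step 2, by Lemma 1(3) on the left and by Lemma 4 on the right. Hence $\Phi(x_j)=\Psi(x_j)$. Since $x_j$ is the least minimizer of $\Psi$, we get $\gamma^*=x_j$.

By (2), every candidate tied in Step 4 yields a true minimizer of its side. One of them yields the least minimizer, which is the only minimizer with the smallest coordinate sum. Thus the output is correct.

We implement Algorithm 1 so that it depends on $\alpha$ only through the outcomes of *tests*. A test is a first-order statement of bounded length over the reals, involving $\alpha$ and $O(1)$ other numbers. This is possible because the coefficients of a summary do not depend on $\alpha$ once its models are chosen. Each envelope breakpoint, and each candidate for $\gamma^*$, is described symbolically by $O(1)$ such coefficients, mark endpoints, $\beta$ and $\alpha$.

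By quantifier elimination [2], a test is decided in $O(1)$ operations. Its outcome changes at only $O(1)$ values of $\alpha$, which we call its *critical points*.

*Search.* A task consists of an open interval $I=(\alpha^-,\alpha^+)$ and the reduction for
$$S^-=\{e:\theta(e)\le\alpha^-\},\qquad S^+=\{e:\theta(e)<\alpha^+\}.$$
Its undecided marks are exactly those with thresholds in $I$. The first task has $I=\mathbb R$. We obtain its two sets by running Algorithm 1 with all marks undecided, answering each test as it would be answered for $\alpha\to-\infty$ and for $\alpha\to+\infty$, respectively.

For a task with $U\ne\emptyset$, let $\theta^*$ be the $\lceil|U|/2\rceil$-th smallest threshold in $U$. For $\tau\in I$, Evaluate($\tau$) returns $\{e\in U:\theta(e)<\tau\}$. The size of this set tells us whether $\tau\le\theta^*$.

Following Megiddo [18], we run Algorithm 1 with $\alpha$ unspecified. We maintain numbers $a\le\theta^*<b$, initially $\alpha^-$ and $\alpha^+$, such that all tests made so far have constant outcomes on $(a,b)$. At each parallel step, we sort the critical points in $(a,b)$ of that step's tests. We locate $\theta^*$ among them by binary search, using Evaluate, and shrink $(a,b)$ accordingly. The tests of this step now have constant outcomes, and the run continues.

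The run ends after polylogarithmically many evaluations. Its output is valid on all of $(a,b)$, so this interval contains no threshold. Since $a\le\theta^*<b$, it follows that $a=\theta^*$, and the output is $\{e\in U:\theta(e)\le\theta^*\}$. One more evaluation gives $\{e\in U:\theta(e)<\theta^*\}$.

We assign the threshold $\theta^*$ to the marks in the difference of these two sets, and create tasks for $(\alpha^-,\theta^*)$ and $(\theta^*,\alpha^+)$. Each new task has at most $|U|/2$ undecided marks. A task costs $|U|$, and tasks of the same generation have disjoint sets $U$. There are $O(\log(N+1))$ generations, so the total cost is $N$. ∎

**Proof of Proposition 1.** We construct the table recursively. A single node has an empty table. Otherwise, split the nodes into halves $1,\dots,j-1$ and $j,\dots,m$, and construct both tables in parallel. The rows of marks in the right half are then complete.

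For each mark $e$ in the left half, we have its row up to node $j-1$. Lemma 6, with $\beta=t_e$, extends that row to node $m$ at cost $N$. All these extensions run in parallel and read the same right-hand table. The squared sizes of the subchains at one recursion level sum to at most $N^2$. Hence the table takes $\tilde O(N^2)$ work and $\tilde O(1)$ depth.

Now apply Lemma 6 with $j=1$ to get the row for the given $\beta$. Sort all marks by threshold, and use Lemma 5 to compute $V_S(\beta,\cdot)$ for every initial segment $S$. The lower envelope of these quadratics is the message. ∎

### 3.5 Window algorithm

We now prove Proposition 2. We pass the message through the chain one block at a time. When many pieces of the incoming message survive a block, we avoid putting them into recursive calls. When we do put many pieces into recursive calls, we show that a comparable number disappear.

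**Proof of Proposition 2.** Number the marks along the chain. Every node that contains a mark whose number is a multiple of $M$ forms a block by itself. The maximal runs of other nodes form the remaining blocks. There are $O(N/M)$ blocks, and each is a single node or has fewer than $M$ marks. We process them from left to right.

Fix a block with first node $j$ and with $\mu_0$ marks. Let $f$ be the message of the nodes before the block; for the first block, $f(\gamma)=-w_0\beta\gamma$. Let $g$ be the message of the nodes up to the end of the block. Write $K$ and $K'$ for the numbers of pieces of $f$ and $g$. Let $p_1,\dots,p_K$ be the pieces of $f$, on consecutive intervals $J_1,\dots,J_K$ that partition $\mathbb R$.

Consider the least minimizer that defines $g(\alpha)$. Let $S(\alpha)$ be its pattern on the block, and let $l(\alpha)$ be the index of the interval that contains its coordinate $x_j$. Both are nondecreasing in $\alpha$.

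For any pair $(l,S)$, using $p_l$ in place of $f$ and the models selected by $S$ gives a quadratic $q_{l,S}\ge g$. Equality holds at $\alpha$ for the pair $(l(\alpha),S(\alpha))$. It therefore suffices to collect quadratic upper bounds on $g$ such that one of them is tight at each $\alpha$, and to take their lower envelope.

If the block is a single node, we use the $O(K+\mu_0)$ pairs formed by an interval $J_l$ and a cell that meets it. No recursive call is needed.

*Collapsed windows.* A *window* is a set $W$ of consecutive indices in $\{1,\dots,K\}$. It is *collapsed* if $g$ agrees with one quadratic on the possibly empty interval $\{\alpha:l(\alpha)\in W\}$. Every family $\mathcal W$ of disjoint collapsed windows satisfies
$$\sum_{W\in\mathcal W}(|W|-1)\le \Delta:=K+\mu_0-K'. \tag{5}$$
To see this, identify the indices within each window of $\mathcal W$. The monotone pair $(l(\alpha),S(\alpha))$ then takes at most $K-\sum_W(|W|-1)+\mu_0$ values. Each value is taken on an interval where $g$ is a single quadratic, which proves (5).

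In particular $\Delta\ge0$, also for single-node blocks. Summing over the blocks, the piece counts telescope:
$$\sum_{\text{blocks}}\Delta\le N. \tag{6}$$

*Tasks.* Now suppose the block has at least two nodes. A task is responsible for an interval $I$ with endpoints $\alpha^-<\alpha^+$, including those endpoints that are finite. It knows $l^\pm=l(\alpha^\pm)$ and $S^\pm=S(\alpha^\pm)$, and it holds the reduction of the block for $(S^-,S^+)$. At $-\infty$ we use $l^-=1$ and $S^-=\emptyset$. At $+\infty$ we use $l^+=K$ and the set of all marks of the block. The first task has $I=\mathbb R$.

Let $\mu=|S^+\setminus S^-|$, and let $k$ be the number of indices strictly between $l^-$ and $l^+$. For $\mu\ge1$, the task has two operations.

- **Probe($\alpha$)** finds $l(\alpha)$ and $S(\alpha)$ for $\alpha\in I$. Add $\min_{l^-\le l\le l^+}p_l$ to the cost of the first node of the reduction. By the argument for (R), the least minimizer of this chain is the restriction of the true one. Compute it as in Lemma 3, but split at the first node before bisecting. The enlarged node cost then never enters a recursive call. The calls have size $O(\mu)$ each and $\tilde O(\mu)$ in total. The additional cost is $\mu+k$.

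- **Restrict($W$)** treats only the pieces $p_l$ with $l\in W$. Divide $W$ into $\lceil|W|/\mu\rceil$ groups of at most $\mu$ indices. For each group, add the minimum of its pieces to the first node of the reduction, and compute the message with left boundary weight zero. Return the lower envelope $g_W$ of these messages. The calls have size $O(\mu)$ each and $O(\mu+|W|)$ in total. We have $g_W\ge g$, with equality at every $\alpha\in I$ such that $l(\alpha)\in W$.

The chains in these calls satisfy Definition 1. Indeed, each $p_l$ is a summary of the preceding nodes, and both pinning and partial minimization preserve strong convexity.

**Algorithm 2: Processing a task**

1. If $\mu=0$, output $q_{l,S^-}$ for $l^-\le l\le l^+$ and stop.
2. If $k<4$, go to Step 5.
3. Choose nested windows $W_0\subset\dots\subset W_s$, centered among the $k$ interior indices, with $|W_r|=2^r$ and $k/4<2^s\le k/2$.
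4. For $r=0,\dots,s$, compute $g_{W_r}$ by Restrict. Perform a binary search, using Probe, over its breakpoints in $I$. If some probe has $l(\alpha)\in W_r$, split the task at $\alpha$ and stop.
5. Output the pieces of Restrict($\{l^-,\dots,l^+\}$).

Every task either outputs upper bounds that are tight throughout its interval or splits that interval. Hence the lower envelope of all outputs is $g$.

*Analysis.* Suppose the search for $W_r$ does not split the task. Among the endpoints of $I$ and the breakpoints of $g_{W_r}$ in $I$, it then finds two consecutive points whose indices lie on opposite sides of $W_r$. Every $\alpha$ with $l(\alpha)\in W_r$ lies between these two points. There $g_{W_r}$ is a single quadratic, and $g(\alpha)=g_{W_r}(\alpha)$. So $W_r$ is collapsed.

Let $\omega$ be the size of the largest window that the task shows to be collapsed, with $\omega=1$ if there is none. Every window tried has size at most $2\omega$. If Step 5 is reached, then $k<4\omega$. Since $\mu\ge1$, the recursive calls of the task have total size
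$$\tilde O\big(\mu+(\omega-1)\big).$$

A split leaves fewer than $3k/4$ interior indices in each new task, so there are $O(\log N)$ generations. Within one generation, the sets $S^+\setminus S^-$ are disjoint, and so are the sets of interior indices. By (5), the calls of one generation have total size $\tilde O(\mu_0+\Delta)$. Summing over generations and blocks and using (6) gives $\tilde O(N)$. Each call has size $O(\mu_0)=O(M)$.

Only tasks with $\mu\ge1$ split, so a generation has at most $2\mu_0$ tasks. Its work outside recursive calls is therefore $\tilde O(K+\mu_0)=\tilde O(N)$. Each block uses polylogarithmically many rounds of calls and polylogarithmic additional depth. There are $O(N/M)$ blocks, which gives the stated bounds. ∎

## 4 Practical considerations

### 4.1 Exact arithmetic

No root needs to be extracted. We store a critical point by its test, the parameters of that test, and its position among the critical points of the test. By quantifier elimination, such descriptions can be used in further tests at constant cost, provided they are nested only a bounded number of times.

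Let $\mathbb F$ be an ordered field containing the coefficients and the left boundary value of a chain. Summaries and the pieces of its message have coefficients in $\mathbb F$. Mark endpoints are roots of quadratics over $\mathbb F$.

In Lemma 6, the given left thresholds are only compared with one another. A new threshold is therefore either a copy of a table entry or a critical point of a test whose parameters are elements of $\mathbb F$ and mark endpoints. So the nesting does not grow during the construction of a table.

In Lemma 3, the minimizer of (4) is zero or the vertex of one of its quadratic pieces. This lemma therefore stays in the field containing its data and its two boundary values.

In Algorithm 2, a probe point is a root of a quadratic over $\mathbb F$. The calls made by that probe work in $\mathbb F(\sqrt D)$ for a single $D\in\mathbb F$, and the probe returns only an index and a set of marks. Thus each recursion level of Theorem 1 adjoins at most one square root. Arithmetic and comparisons in $\mathbb F(\sqrt D)$ take $O(1)$ operations in $\mathbb F$, and the number of levels is constant. This completes the proof of Theorem 2.

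### 4.2 Bit complexity

**Corollary 2.** *For rational data and a tree support graph, an optimal solution of (1) can be computed in NC. In particular, it can be computed in working space polylogarithmic in the input length.*

*Proof.* Scale the data to integers. Run only the upward pass of Theorem 2, using Proposition 1 for every chain. This takes polylogarithmically many steps on polynomially many processors.

Each piece and each summary arises from a subproblem of (1) with fixed indicators. Store those indicators with it. Its coefficients, and those of the associated affine coordinate functions, can then be recomputed from the input by Cramer's rule. They are ratios of integers of polynomial length and are computable in NC [3]. In particular, no greatest common divisors are needed to control their length.

By Section 4.1, every test evaluates $O(1)$ fixed polynomials in $O(1)$ such numbers, so every step is in NC. The indicators stored with the message at the root are optimal, and one linear system then gives $x$. The space bound follows from the simulation of depth by space [6]. ∎

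The small-space simulation need not run in polynomial time.

### 4.3 Stieltjes matrices

Although the algorithm relies on submodularity, the tree assumption cannot be replaced by the Stieltjes property alone.

**Proposition 3.** *Computing the optimal value of (1) is P-hard when $Q$ is an arbitrary positive definite matrix with nonpositive off-diagonal entries.*

*Proof.* Computing the value of a minimum $s$–$t$ cut with nonnegative integer capacities $u_{ij}$, written in binary, is P-hard [11]. Let $\sigma=\sum u_{ij}\ge1$, and put $C(x)=\sum_{i\ne j}u_{ij}x_i(1-x_j)$ with $x_s=1$ and $x_t=0$ substituted. The Hessian of $C$ has nonpositive entries and norm at most $\sigma$. At binary points, $\|\nabla C\|_2\le2\sigma$.

With $\kappa=8\sigma^2$, consider the objective
$$C(x)+\kappa\sum_{i\ne s,t}\big[(x_i-1)^2+z_i-1\big].$$
Up to a constant, this is an instance of (1). Its Hessian has nonpositive off-diagonal entries and is at least $\kappa I$.

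For fixed $z$, write $x=z+\xi$ with $\xi$ supported on the support of $z$. The objective equals $C(z)$ at $\xi=0$. It is always at least
$$C(z)-2\sigma\|\xi\|_2+\tfrac\kappa2\|\xi\|_2^2\ \ge\ C(z)-\tfrac14 .$$
Rounding the optimal value up therefore gives the minimum cut value. ∎

## 5 Conclusions

Convex quadratic optimization with indicators over a tree can be solved exactly in polylogarithmic depth, with asymptotically less work than the $O(n^2)$ bound of [4]. Allowing depth $\tilde O(d)$ reduces the work to $\tilde O(n^2/d)$ throughout the range $d\le n^{1-\varepsilon}$.

These are asymptotic results. We have not optimized the logarithmic factors or implemented the algorithm. We leave open whether polylogarithmic depth is possible with $O(n^{2-\delta})$ work for some $\delta>0$.

## References

1. S. Aubry, P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8 (1983).
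2. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer (2006).
3. S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* 18 (1984).
4. A. Bhathena, S. Fattahi, A. Gómez, S. Küçükyavuz. A parametric approach for solving convex quadratic optimization with indicators over trees. *Math. Program.* (2025). arXiv:2404.08178.
5. A. Bhathena, S. Fattahi, A. Gómez, S. Küçükyavuz. Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103 (2026).
6. A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.* 6 (1977).
7. A. Das, D. Kempe. Algorithms for subset selection in linear regression. *STOC* (2008).
8. A. Del Pia, A. Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595 (2026).
9. X. Ding, Y. Gu, Y. Sun. Parallel and (nearly) work-efficient dynamic programming. arXiv:2404.16314 (2024).
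10. Z. Galil, K. Park. Parallel algorithms for dynamic programming recurrences with more than O(1) dependency. *J. Parallel Distrib. Comput.* 21 (1994).
11. L. M. Goldschlager, R. A. Shaw, J. Staples. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.* 21 (1982).
12. S. Han, A. Gómez, J.-S. Pang. On polynomial-time solvability of combinatorial Markov random fields. Preprint (2022).
13. D. S. Hirschberg. A linear space algorithm for computing maximal common subsequences. *Commun. ACM* 18 (1975).
14. D. S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM* 48 (2001).
15. J. JáJá. *An Introduction to Parallel Algorithms*. Addison-Wesley (1992).
16. P. N. Klein. Multiple-source shortest paths in planar graphs. *SODA* (2005).
17. P. Liu, S. Fattahi, A. Gómez, S. Küçükyavuz. A graph-based decomposition method for convex quadratic optimization with indicators. *Math. Program.* 200 (2023).
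18. N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *J. ACM* 30 (1983).
19. S. Särkkä, Á. F. García-Fernández. Temporal parallelization of Bayesian smoothers. *IEEE Trans. Automat. Control* 66 (2021).
20. D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26 (1983).
21. D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26 (1978).

## Appendix A. Proof of Lemma 1

The function $H$ is lower semicontinuous and coercive in $x$, so its set of minimizers is nonempty and compact. Let $\wedge$ and $\vee$ denote componentwise minimum and maximum. Since the weights are nonnegative, for $(\beta,\alpha)\le(\beta',\alpha')$ we have
$$
H(x\wedge x';\beta,\alpha)+H(x\vee x';\beta',\alpha')\le H(x;\beta,\alpha)+H(x';\beta',\alpha'). \tag{7}
$$

*Part 1.* With equal boundary values, (7) shows that the minimizers are closed under $\wedge$. A minimizer with the smallest coordinate sum is therefore the least one. Now apply (7) to $x=x(\beta,\alpha)$ and $x'=x(\beta',\alpha')$. It shows that $x\wedge x'$ is a minimizer for $(\beta,\alpha)$, and hence $x\le x'$.

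*Part 2.* The restriction of $x$ is a minimizer of the subchain. Replacing it by the least minimizer of the subchain gives a minimizer of the whole chain that is at most $x$, and so equals $x$.

*Part 3.* By part 1, the values of $\alpha$ at which $e$ is active form an upward-closed set. We must show that this set is open.

Let $\alpha_r\uparrow\alpha$ with $\alpha_r<\alpha$. The vectors $x^r=x(\beta,\alpha_r)$ increase to a limit $\bar x\le x(\beta,\alpha)$. The function $V=\min_SV_S$ is continuous, so lower semicontinuity gives $H(\bar x;\beta,\alpha)\le V(\beta,\alpha)$. Thus $\bar x=x(\beta,\alpha)$. An open mark that is active in $\bar x$ is therefore active in $x^r$ for large $r$.

Suppose that a mark $[0,\infty)$ at node $i$ is active in $\bar x$ but in no $x^r$. Then $x_i^r<0=\bar x_i$ for all $r$, and
$$V(\beta,\alpha)=\lim_r H(x^r;\beta,\alpha_r)\ge H(\bar x;\beta,\alpha)+\lambda_i .$$
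This is impossible, because such a mark exists only when $\lambda_i>0$. ∎
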